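\documentclass{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\regSS}{S^\infty}
\newcommand{\prP}{\mathrm{prP}}
\newcommand{\prRP}{\mathrm{prRP}}
\newcommand{\prBPP}{\mathrm{prBPP}}
\newcommand{\BPP}{\mathrm{BPP}}
\newcommand{\BPE}{\mathrm{BPE}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\EXP}{\mathrm{EXP}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}[theorem]{Property}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{example}[theorem]{Example}

\newenvironment{definition}
{\par\medskip\noindent{\bf Definition.}}{\par\medskip}
\newenvironment{proof}
{\par\noindent{\bf Proof.}}{\hfill$\Box$\par\medskip}
\newenvironment{proofof}[1]
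{\par\noindent{\bf Proof of #1.}}{\hfill$\Box$\par\medskip}

\title{Computable and polynomial-time Hausdorff null sets depend on the nice cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mayordomo characterized Hausdorff dimension by supergales that bet on a nice cover of a metric space, and asked when
different covers give the same effective notions. We study this question in the unit cube of $\R^m$, $m\ge2$, for rational
affine images of the dyadic cover and rational exponents $s$. Polynomial-time dimension is the same for all these covers,
but the null sets at a fixed exponent are not. For $0<s\le m-1$ there is a point on which a polynomial-time dyadic $s$-gale
succeeds, while no computable $s$-supergale succeeds on it once the cover is translated by $1/3$ in one coordinate. For
computable supergales this range of $s$ is exact.

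For $m-1<s<m$ the polynomial-time question is one of derandomization. Independence of the cover follows from $\prBPP=\prP$
and implies $\BPE=\E$, and its uniform version is equivalent to $\prBPP=\prP$. Outside Euclidean space, polynomial-time
dimension itself can depend on the cover if there are one-way functions secure against circuits.
\end{abstract}

\section{Introduction}

Lutz \cite{DCC} described Hausdorff dimension in Cantor space by means of betting strategies called $s$-gales, and obtained
effective dimensions by limiting the resources used to compute them. Mayordomo \cite{May18} carried this description over
to every metric space that has a nice cover, a tree of sets on which a supergale can bet. Her proof gives more than the
dimension. It shows that some $s$-supergale succeeds on a set exactly when the set is null for $s$-dimensional Hausdorff
measure, whichever nice cover is used. One of her reasons for working with supergales is that they admit small time bounds,
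and she leaves open both the resource-bounded theory and the conditions under which two covers remain equivalent in it.

Much of what is known concerns a change of base on the line. Finite-state dimension depends on the base \cite{FSD}.
Polynomial-time dimension does not, as shown by Hitchcock and Mayordomo \cite{HitMay13}, and neither do computable
randomness \cite{BMN16} and polynomial-time randomness \cite{FigNie15}. Polynomial-time randomness in several variables is
studied in \cite{Gal17}. In general spaces, constructive dimension can be defined without a cover \cite{LLM23}, and Rute
\cite{Rute16} proved that computable randomness for a computable probability measure is independent of the cells used for
betting. These results suggest that the cover should stop mattering once polynomial time is available.

In this paper we show that it does matter, already in the plane, and we locate the exponents at which it does. We work in
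$[0,1]^m$ with {\sl grids}, the images of the dyadic cover under invertible rational affine maps, and with rational
exponents $0<s\le m$. A polynomial-time supergale can be moved from one grid to another if its exponent is raised by any
positive amount, so polynomial-time dimension is independent of the grid (Theorem \ref{thdim}). Our first main result is
that for $s\le m-1$ the exponent has to be raised. There is a point on which a polynomial-time dyadic $s$-gale succeeds, but
on which every computable $s$-supergale on the dyadic grid translated by $(1/3,0,\ldots,0)$ stays bounded (Theorem
\ref{thpoint}). For instance, the planar sets that have length zero in the sense of computable dyadic supergales are not
closed under rational translations. For $s>m-1$, on the other hand, computable supergales can always be moved with the same
exponent.

Our second main result concerns polynomial time for $m\ge2$ and $s>m-1$. The classical reason why null sets do not depend on
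the grid is that a cover by cells of one grid can be replaced by a cover by cells of another at a constant factor in cost.
We prove that the polynomial-time form of this fact, for families of supergales indexed by binary strings, holds if and only
if $\prBPP=\prP$, that is, if and only if every promise problem solvable in probabilistic polynomial time is solvable in
deterministic polynomial time. For the plain statement that polynomial-time $s$-null sets are independent of the grid we
obtain two implications and not an equivalence. When $m-1<s<m$ it follows from $\prBPP=\prP$, and it implies $\BPE=\E$ and
hence $\BPP\ne\EXP$. It holds with no hypothesis when $s=m$, and also on the line. Corollary \ref{corall} collects the
results for $m\ge2$.

All three lower bounds come from one carry in a binary addition. A point that stays close to a wall of the translated grid
reveals its side of the wall at once in that grid, and only much later in the dyadic grid. In between, the dyadic gambler
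can finish a long computation, or read the input of a circuit from another coordinate. We combine this with two known
devices, the sparse coding of totality information used by Lathrop and Lutz \cite{LatLut99} and Merkle \cite{Mer08}, and
Ladner's delayed diagonalization \cite{Lad75}. The complexity-theoretic part is related to the question of whether samplable
distributions are dominated by polynomial-time computable ones \cite{BCGL92,Yam99}, and to the probabilistic martingales of
\cite{RegSiv98}.

We end with a short example, adapting a pseudorandomness argument from \cite{BCGL92,NPSS24}, of a compact space in which
polynomial-time dimension itself depends on the cover, provided that there are one-way functions secure against circuits.

\section{Preliminaries}

In this section we specialize the definitions of \cite{May18} to grids and say what it means for one grid to simulate
another. We fix $m\ge1$. Exponents are always positive rationals.

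\begin{definition}
Let $A$ be an invertible rational $m\times m$ matrix and let $v$ be a rational vector. The {\sl grid\/} given by $A$ and
$v$ has as its {\sl cells of level $n$\/} the sets
\[v+2^{-n}A\,(a+[0,1]^m),\qquad a\in\Z^m.\]
The {\sl dyadic grid\/} $\cD$ is given by the identity matrix and $v=0$. The grid $\cD'$ is given by the identity matrix and
$v=(1/3,0,\ldots,0)$.
\end{definition}

Every grid is a nice cover of Euclidean space. We only consider points of $[0,1]^m$, so we discard the cells of level $0$
that miss this cube, together with their descendants. We write $|Q|$ for the level of a cell $Q$. Each cell has $2^m$
children, and a cell of level $n$ is named by its ancestor of level $0$ and by $n$ binary digits for each coordinate. A {\sl
chain\/} is a sequence of cells, starting at level $0$, in which each cell is a child of the previous one. The cells that
contain a given point lie on at most $2^m$ chains, which correspond to the binary expansions of its coordinates in the grid.

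\begin{definition}
A {\sl mass\/} on a grid is a function $\mu$ from cells to $[0,\infty)$ such that
\[\mu(Q)\ge\sum_{Q'\text{ child of }Q}\mu(Q')\]
for every $Q$. It is {\sl additive\/} if equality always holds. We write $\|\mu\|=\sum_{|Q|=0}\mu(Q)$. An {\sl
$s$-supergale\/} is a function $d(Q)=2^{s|Q|}\mu(Q)$ where $\mu$ is a mass. It is an {\sl $s$-gale\/} if $\mu$ is additive.
Its {\sl initial capital\/} is $\|d\|=\|\mu\|$.
\end{definition}

The diameter of $Q$ is a constant multiple of $2^{-|Q|}$, so these are the supergales of \cite{May18}.

\begin{definition}
A cell $Q$ is {\sl rich\/} for $d$ if $d(Q)\ge1$. We let
\begin{align*}
S^1[d]&=\{x\in[0,1]^m \mid x\text{ lies in a rich cell}\},\\
\regSS[d]&=\{x\in[0,1]^m \mid \textstyle\sup_{Q\ni x}d(Q)=\infty\},
\end{align*}
and we say that $d$ {\sl succeeds\/} on the points and subsets of $\regSS[d]$.
\end{definition}

A function on cells is {\sl computable\/} if an algorithm approximates its value at $Q$ within $2^{-r}$, given $Q$ and $r$.
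It is {\sl polynomial-time\/} if this takes time polynomial in $|Q|+r$. A {\sl polynomial-time family\/} is indexed by
$z\in\{0,1\}^*$ and is approximated by one algorithm in time polynomial in $|z|+|Q|+r$. A supergale has any of these
properties exactly when its mass does. The {\sl polynomial-time dimension\/} of a set with respect to a cover is the infimum
of the $s$ for which a polynomial-time $s$-supergale on that cover succeeds on the set.

\begin{definition}
Let $\cB$ and $\cB'$ be grids.
\begin{itemize}
\item $\cB'$ {\sl $s$-simulates $\cB$ in polynomial time\/} if for every polynomial-time $s$-supergale $d$ on $\cB$ there is
a polynomial-time $s$-supergale $d'$ on $\cB'$ with $\regSS[d]\subseteq\regSS[d']$.
\item $\cB'$ {\sl $s$-simulates $\cB$ computably\/} if the same holds with $d$ and $d'$ computable.
\item $\cB'$ {\sl $s$-simulates $\cB$ uniformly\/} if for every polynomial-time family $(d_z)$ of $s$-supergales on $\cB$
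with $\|d_z\|\le2^{-|z|}$ there is a polynomial-time family $(d'_z)$ of $s$-supergales on $\cB'$ with $\|d'_z\|=O(2^{-|z|})$
and $S^1[d_z]\subseteq S^1[d'_z]$ for every $z$.
\end{itemize}
\end{definition}

With unary indices, the families in the last item are the $s$-dimensional form of the null covers by which Lutz defined
resource-bounded measure \cite{Lutz92}.

We need two standard properties. The first allows us to compute with exact values.

\begin{property}\label{pround}
Let $(\mu_z)$ be a polynomial-time family of masses. There are additive masses $\hat\mu_z\ge\mu_z$ with
$\|\hat\mu_z\|\le\|\mu_z\|+O(2^{-|z|})$ whose values are positive dyadic rationals, computable exactly in time polynomial in
$|z|+|Q|$. The same holds for a single polynomial-time mass and, without the time bound, for a computable mass.
\end{property}

\begin{proof}
Let $\eta_n=2^{-|z|-(m+1)n}$. For $|Q|=n$ compute a dyadic rational between $\mu_z(Q)+\eta_n$ and $\mu_z(Q)+2\eta_n$. Since
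$2^m\cdot2\eta_{n+1}=\eta_n$, these numbers form a mass. To make it additive, work down from level $0$ and share the surplus
of each cell equally among its children.
\end{proof}

We refer to this replacement as {\sl rounding}. It can only enlarge $S^1$ and $\regSS$.

\begin{property}\label{psum}
If $\cB'$ $s$-simulates $\cB$ uniformly, then it does so in polynomial time.
\end{property}

\begin{proof}
Given $d$, we may assume that $\|d\|\le1$. Apply the hypothesis to $d_z=2^{-|z|}d$ and let $d'=\sum_k k\,d'_{0^k}$. The mass
of the $k$-th term is $O(k2^{-k})$ on every cell, so $d'$ is a polynomial-time $s$-supergale. A point of $\regSS[d]$ belongs
to every $S^1[d_{0^k}]$. For every $k$ it therefore lies in a cell where $d'\ge k$.
\end{proof}

We write $\prP$, $\prRP$ and $\prBPP$ for the promise versions of $\mathrm{P}$, $\mathrm{RP}$ and $\BPP$. The classes $\E$
and $\BPE$ are deterministic and bounded-error probabilistic time $2^{O(n)}$. We use the following known facts.
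\begin{description}
\item[(C1)] If $\prBPP=\prP$, then the acceptance probability of a Boolean circuit can be approximated within $1/r$
deterministically, in time polynomial in $r$ and the size of the circuit (see \cite{Gol11}).
\item[(C2)] If a deterministic polynomial-time algorithm distinguishes circuits that accept no input from circuits that
accept at least half of their inputs, then $\prRP=\prP$. This implies $\prBPP=\prP$ (Buhrman and Fortnow \cite{BuhFor99}).
\item[(C3)] If every unary language in $\BPP$ is in $\mathrm{P}$, then $\BPE=\E$, by padding. In that case
$\BPP\subseteq\E$, so $\BPP\ne\EXP$ by the time hierarchy theorem.
\end{description}

\section{Moving a supergale to another grid}

In this section we prove the positive results. Fix two grids $\cB$ and $\cB'$. The letter $Q$ denotes cells of $\cB$, and
$P$ denotes cells of $\cB'$.

There is an integer $\kappa$ such that a cell of either grid meets at most $\kappa$ cells of the same level of the other
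grid. These cells can be listed in polynomial time, since the grids are rational and $m$ is fixed. For a mass $\mu$ on $\cB$
and $j\ge|P|$, let
\[M(P)=\sum_{|Q|=|P|,\ Q\cap P\ne\emptyset}\mu(Q),\qquad M_j(P)=\sum_{P'\subseteq P,\ |P'|=j}M(P').\]
A cell $Q$ that is counted in $M_j(P)$ is counted at most $\kappa$ times, and its ancestor of level $|P|$ meets $P$. Hence
\begin{equation}\label{eqM}
M_j(P)\le\kappa\,M(P).
\end{equation}

\subsection{With a larger exponent}

The constant in (\ref{eqM}) does not depend on $j$, so it can be paid as rarely as we like.

\begin{theorem}\label{thdim}
Let $s<s'$ and let $d$ be a polynomial-time $s$-supergale on $\cB$. There is a polynomial-time $s'$-supergale $d'$ on $\cB'$
with $\regSS[d]\subseteq\regSS[d']$. Therefore the polynomial-time dimension of a subset of $[0,1]^m$ is the same for all
grids.
\end{theorem}

\begin{proof}
Let $\mu$ be the mass of $d$ and choose an integer $L$ with $\kappa<2^{(s'-s)L}$. Define $\nu(P)=\kappa^{-i}M_{iL}(P)$,
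where $i=\lceil|P|/L\rceil$. This sum has a bounded number of terms. If $L$ does not divide $|P|$, the values of $\nu$ on
the children of $P$ add up to $\nu(P)$. Otherwise they add up to at most $\nu(P)$, by (\ref{eqM}). So $\nu$ is a
polynomial-time mass. Let $d'$ be its $s'$-supergale.

A point $x\in\regSS[d]$ lies in rich cells $Q$ of arbitrarily large level. For such a $Q$ let $i=\lfloor|Q|/L\rfloor$ and
let $P\ni x$ have level $iL$. Then $M(P)\ge\mu(Q)\ge2^{-s(i+1)L}$, so $d'(P)\ge2^{-sL}(2^{(s'-s)L}/\kappa)^i$. This tends to
infinity with $i$.
\end{proof}

\subsection{With the same exponent}

Assume now that $s>m-1$. We will follow the mass until it first reaches a rich cell, and then hand it to the neighboring
cells of $\cB'$. The assumption on $s$ ensures that little mass can stay near a wall without reaching a rich cell.

Let $\mu$ be an additive mass on $\cB$, with $s$-gale $d$. A cell is {\sl stopped\/} if it is rich and none of its proper
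ancestors is. It is {\sl live\/} if neither it nor any of its ancestors is rich. Let $\cF_J$ consist of the stopped cells of
level at most $J$ and the live cells of level $J$. For $|Q|\ge|P|$, consider the cells of $\cB'$ of level $|Q|$ that meet
$Q$, and let $w(Q,P)$ be the fraction of them that are contained in $P$, or $0$ if there are none. For $J\ge|P|$ define
\[\nu_J(P)=\sum_{Q\in\cF_J,\ |Q|\ge|P|}w(Q,P)\,\mu(Q).\]

\begin{property}\label{ptransfer}
The limit $\nu(P)=\lim_J\nu_J(P)$ exists, and for $|P|=n$,
\begin{equation}\label{eqerr}
|\nu(P)-\nu_J(P)|\le c\,2^{(m-1)(J-n)-sJ},
\end{equation}
where $c$ depends only on the grids. Moreover $\nu$ is a mass, $\|\nu\|\le\|\mu\|$, and the $s$-supergale $d'$ of
$\kappa\nu$ satisfies $S^1[d]\subseteq S^1[d']$.
\end{property}

\begin{proof}
Let $J'>J$. In passing from $\cF_J$ to $\cF_{J'}$, each live cell $Q$ of level $J$ is replaced by descendants of total mass
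$\mu(Q)$. If $Q$ misses the boundary of $P$, then it is disjoint from $P$ or lies in its interior. In that case $w(\cdot,P)$
is constant, $0$ or $1$, on $Q$ and its descendants, and the contribution of $Q$ does not change. Otherwise the contribution
changes by at most $\mu(Q)<2^{-sJ}$. The boundary of $P$ meets $O(2^{(m-1)(J-n)})$ cells of level $J$. As $s>m-1$, this
proves convergence and (\ref{eqerr}).

For $|Q|>|P|$, the weight $w(Q,P)$ is the sum of $w(Q,P')$ over the children $P'$ of $P$. So $\nu_J$ satisfies the mass
inequality at levels below $J$, and $\nu$ is a mass. Also $\sum_{|P|=0}\nu_J(P)\le\sum_{Q\in\cF_J}\mu(Q)=\|\mu\|$. Finally,
a point of $S^1[d]$ lies in a stopped cell $Q$ and in a cell $P$ of the same level. For this $P$ we have
$\kappa\nu(P)\ge\mu(Q)\ge2^{-s|P|}$.
\end{proof}

We call $\nu$ the {\sl transfer\/} of $\mu$. It remains to compute it, or a mass that is not much larger.

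\begin{theorem}\label{thup}
Let $m-1<s\le m$ and let $\cB$, $\cB'$ be grids.
\begin{enumerate}
\item $\cB'$ $s$-simulates $\cB$ computably.
\item If $m=1$, then $\cB'$ $s$-simulates $\cB$ uniformly.
\item If $s=m$, then $\cB'$ $s$-simulates $\cB$ in polynomial time.
\item If $\prBPP=\prP$, then $\cB'$ $s$-simulates $\cB$ uniformly.
\end{enumerate}
\end{theorem}

\begin{proof}
We round the given masses first. Richness is then decidable exactly, because $s$ is rational. We write $n=|P|$ and
$\varepsilon_n=\frac1{n+1}-\frac1{n+2}$.

1. Scale $\mu$ so that $\|\mu\|\le1$, let $\nu^{(k)}$ be the transfer of $2^{-k}\mu$, and let
$\tau=\kappa\sum_kk\,\nu^{(k)}$. By (\ref{eqerr}) and $\|\nu^{(k)}\|\le2^{-k}$, the mass $\tau$ is computable. As in
Property \ref{psum}, its $s$-supergale succeeds wherever that of $\mu$ does.

2. By Property \ref{ptransfer} it is enough to compute $\nu_J(P)$, for the mass $\mu=\mu_z$, in time polynomial in $J+|z|$.
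Start from the cells of level $n$ that meet $P$ and have no rich proper ancestor. A cell $Q\in\cF_J$ contributes
$w(Q,P)\mu(Q)$. A live cell in the interior of $P$ contributes $\mu(Q)$ in total, and one disjoint from $P$ contributes
nothing. In the remaining case we continue with the children of $Q$. That case requires $Q$ to contain an endpoint of $P$,
so it occurs at most four times on each level.

3. Take $\tau$ as in part 1. The bound (\ref{eqerr}) is now $c\,2^{-(J-n)}2^{-mn}$. Keep the first $O(n+1)$ terms of $\tau$
and evaluate each with $J=n+O(\log(n+2))$, which involves polynomially many cells. In polynomial time this gives a rational
$\tilde\tau(P)$ between $\tau(P)$ and $\tau(P)+\varepsilon_n2^{-mn}$. Then $\tilde\tau(P)+2^{-mn}/(n+1)$ is a mass, because
$\varepsilon_{n+1}+\frac1{n+2}\le\frac1{n+1}$, and it dominates $\tau$.

4. Let $\mu=\mu_z$ and let $\nu$ be its transfer. We first add a reserve that will absorb sampling errors. Define
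\[F(P)=\nu(P)+\sum_{j\ge n}\varepsilon_jM_j(P).\]
Then $F(P)$ exceeds the sum of $F$ over the children of $P$ by at least $\varepsilon_nM(P)$. Suppose that $\tilde F$
satisfies, for every $P$,
\begin{equation}\label{eqF}
F(P)\le\tilde F(P)\le F(P)+\varepsilon_nM(P)/\kappa.
\end{equation}
By (\ref{eqM}), the errors on the children of $P$ add up to at most $\varepsilon_{n+1}M(P)$. So $\tilde F$ is a mass. It
dominates $\nu$, and $\|\tilde F\|=O(\|\mu\|)$ by (\ref{eqM}) and $\sum_{|P|=0}M(P)\le\kappa\|\mu\|$. Thus the masses
$\kappa\tilde F$ give the required family, once we compute a value satisfying (\ref{eqF}) in time polynomial in $n+|z|$.

If $M(P)=0$ then $F(P)=0$. Otherwise $M(P)$ is a positive rational of polynomial length. We can then choose $J$, polynomial
in $n+|z|$, so that both the bound (\ref{eqerr}) and the tail $\sum_{j>J}\varepsilon_jM_j(P)\le\kappa M(P)/(J+2)$ are at
most $\delta=\varepsilon_nM(P)/(6\kappa)$. What is left of $F(P)$ has the form
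\begin{equation}\label{eqsample}
\nu_J(P)+\sum_{j=n}^J\varepsilon_jM_j(P)=\sum_{n\le|Q|\le J,\ Q\cap P\ne\emptyset}\alpha(Q)\,\mu(Q),
\end{equation}
with rational coefficients $0\le\alpha(Q)\le1+\kappa$ that are computable in polynomial time.

Choose a cell $Q_n$ of level $n$ that meets $P$, with probability $\mu(Q_n)/M(P)$. Then repeatedly choose a child $Q_{j+1}$
of $Q_j$ with probability $\mu(Q_{j+1})/\mu(Q_j)$. Each cell $Q$ in (\ref{eqsample}) is visited with probability
$\mu(Q)/M(P)$. Set $\alpha=0$ on cells that miss $P$, let $B=(1+\kappa)(J+1)$, and accept with probability
$B^{-1}\sum_{j=n}^J\alpha(Q_j)$. The sum (\ref{eqsample}) is $B\,M(P)$ times the probability of acceptance. Up to an
exponentially small error, this experiment is performed by a circuit that we can construct in polynomial time. By (C1) we
can therefore approximate (\ref{eqsample}) within $\delta$ in deterministic polynomial time. The result is within $3\delta$
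of $F(P)$, and adding $3\delta$ to it gives (\ref{eqF}).
\end{proof}

\section{Lower bounds for a translated grid}

In this section $m\ge2$, and we show that the hypotheses $s>m-1$ and $\prBPP=\prP$ in Theorem \ref{thup} are necessary. We
only need the grids $\cD$ and $\cD'$.

\subsection{Early and late digits}

Write a point as $x=(t,y)$ with $y=(y_1,\ldots,y_{m-1})$, and let $t'=t-1/3$. We build points by choosing the binary digits
of $t'$ and $y$ after the binary point. These digits determine a chain $(P_n)$ of $\cD'$.

The levels are grouped into consecutive {\sl rounds\/} of even length, and the digits of a coordinate in one round form a
{\sl block}. Every block of $t'$ will begin with $0$. Since $1/3=0.0101\ldots$ and $1/2+1/3<1$, adding $1/3$ causes no carry
from one round to another. So in a round of length $\ell$ we obtain the block of $t$ by adding $(01)^{\ell/2}$ to the block
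of $t'$. These digits of $t$, with those of $y$, determine a chain $(Q_n)$ of $\cD$. Both chains converge to $x$, and
$x\in[0,1]^m$.

For a bit $b$ let $\bar b=1-b$. For even $\ell\ge4$ we have the following addition of binary numerals, where exponents denote
repetition:
\begin{equation}\label{eqcarry}
\underbrace{0\,b\,\bar b^{\,\ell-2}}_{\text{block of }t'}\ +\ (01)^{\ell/2}\ =\
\underbrace{10\,(01)^{\ell/2-2}\,0\,b}_{\text{block of }t}.
\end{equation}
Indeed, the first numeral has value $2^{\ell-2}-1+b$. Thus $b$ appears at the second level of the round in $\cD'$, and only
at the last level in $\cD$.

\subsection{Exponents up to $m-1$}

When $s\le m-1$, the digits of $y$ alone suffice to keep an $s$-supergale from growing. A round can then last as long as we
wish, and the dyadic gambler can use it to compute what a gambler on $\cD'$ has bet on $b$.

\begin{theorem}\label{thpoint}
Let $0<s\le m-1$. There is a point $x\in[0,1]^m$ such that a polynomial-time $s$-gale on $\cD$ succeeds on $x$, and no
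computable $s$-supergale on $\cD'$ succeeds on $x$.
\end{theorem}

\begin{proof}
Let $\varphi_1,\varphi_2,\ldots$ be an effective list of the partial computable functions from cells of $\cD'$ to rationals.
Fix an even $\ell_0\ge\max(4,2+1/s)$. We define a set of {\sl plays}, then the gale, and then one particular play.

A play consists of stages $e=1,2,\ldots$, and each stage is an {\sl advice round\/} followed by two {\sl test rounds}. Each
round has a bit $b$ and a length $\ell\ge\ell_0$, and its blocks of $t'$ and $t$ are those in (\ref{eqcarry}). At level $n$,
the digits of $y_1,\ldots,y_{f(n)}$ are {\sl free\/} and the other digits of $y$ are $0$. To define $f$, call a digit {\sl
contested\/} if it is a free digit of $y$ or the second digit of $t'$ in a test round. Let $g(n)$ be the number of contested
digits in the first $n$ levels, and let
\[f(n)=\max\bigl(0,\lceil sn\rceil-g(n-1)\bigr).\]
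By induction $g(n)\ge\lceil sn\rceil$, so $f(n)\le\lceil s\rceil\le m-1$ as required. The second level of a test round puts
$g$ one above $\lceil sn\rceil$, and this excess disappears within $\lceil1/s\rceil$ further levels. Hence $g(n)=\lceil
sn\rceil$ at the end of every round.

The advice round of stage $e$ has length $\ell_0$, and its bit $\chi_e$ is arbitrary. Let $n_e$ be the level at which it
ends. From that level until the end of the next advice round, the {\sl current mixture\/} is the partial function
\[\sigma=\sum_{i\le e,\ \chi_i=1}2^{-i-mn_i}\varphi_i.\]
Before level $n_1$ it is zero. A {\sl greedy step\/} from $P_{n-1}$ chooses the contested digits of level $n$ so as to
minimize $\sigma(P_n)$, with ties broken lexicographically.

In a test round that starts from the cell $P$, we run a fixed program that computes two consecutive greedy steps from $P$.
If it halts, the bit $b$ of the round is the second digit of $t'$ that it chose. The length of the round is then the least
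even $\ell\ge\ell_0$ such that the program halts within $\ell$ steps. If it does not halt, the round never ends and $t$ has
the digits $10\,01\,01\cdots$ in it. This completes the definition of a play. Notice that a play is determined by its free
digits and advice bits, and that its free digits need not be chosen greedily.

Choose the free digits and the advice bits by fair coin tosses, and let $\mu(Q)$ be the probability that the chain $(Q_n)$
passes through $Q$. This is an additive mass on $\cD$. Let $d$ be its $s$-gale.

To compute $\mu(Q)$ we read the digits of $Q$ in order. The completed rounds determine the current mixture and the starting
cell $P$ of the current round. By (\ref{eqcarry}), the digits of $t$ before the end of a round depend neither on its bit nor
on its length. At the $j$-th level of a test round, running the program for $j$ steps tells us whether the round ends there
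and, if so, with which digit. So we can check in polynomial time whether $Q$ is consistent with a play. If it is not,
$\mu(Q)=0$. If it is, $\mu(Q)=2^{-k}$, where $k$ is the number of free digits and completed advice rounds up to level $|Q|$.
Hence $d$ is polynomial-time. If stage $e$ ends at level $n$, then $k=g(n)-2e+e=\lceil sn\rceil-e$, so
\begin{equation}\label{eqwin}
d(Q_n)\ge2^{e-1}.
\end{equation}

Now consider the play in which $\chi_e=1$ exactly when $\varphi_e$ is total and is a mass with values at most $1$, and in
which all contested digits are chosen by greedy steps. Every current mixture is then a total mass. So every test round ends,
and its prescribed bit is the greedy one. Let $x$ be the point of this play. By (\ref{eqwin}), $x\in\regSS[d]$.

A greedy step chooses among $2^{g(n)-g(n-1)}$ children of $P_{n-1}$, so it does not increase $2^{g(n)}\sigma(P_n)$. The
change of mixture at level $n_e$ increases this quantity by at most $2^{-e}$, since $g(n_e)\le mn_e$. The quantity is
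therefore always at most $1$. If $\chi_e=1$, it follows that
\[2^{sn}\varphi_e(P_n)\le2^{e+mn_e}\qquad\text{for all }n\ge n_e.\]
After rounding and scaling, every computable mass becomes one of these $\varphi_e$. So every computable $s$-supergale on
$\cD'$ is bounded on $(P_n)$.

It remains to consider another chain $(P'_n)$ of $\cD'$ that converges to $x$. In each coordinate, the digits of the two
chains either agree or are eventually constant and opposite. So there is an $N$ such that complementing the digits after
level $N$ in a fixed set of coordinates identifies the tree below $P_N$ with the tree below $P'_N$, and takes $P_n$ to
$P'_n$ for all $n\ge N$. Given a computable mass $\nu$, pull it back to the tree below $P_N$, give the ancestors of $P_N$
the value $\nu(P'_N)$, and give all other cells the value $0$. This is a computable mass, so its $s$-supergale is bounded on
$(P_n)$. Hence $2^{sn}\nu(P'_n)$ is bounded as well.
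\end{proof}

\subsection{Exponents above $m-1$}

When $s>m-1$, Property \ref{ptransfer} shows that very long rounds are of no use. We use rounds of polynomial length
instead, and let $b$ be the value of a circuit on the block of $y_1$. The dyadic gambler sees the input before the value. A
gambler on $\cD'$ has to bet on the value first.

There are three kinds of round. Each has an even length $\ell$ and a set of {\sl moves}.
\begin{itemize}
\item In a {\sl free round\/} the first digit of $t'$ is $0$ and all other digits of $t'$ and $y$ are arbitrary. There are
$2^{m\ell-1}$ moves.
\item In an {\sl idle round\/} the blocks of $t'$ and of every $y_i$ are $(01)^{\ell/2}$. There is one move.
\item In a {\sl $C$-round}, where $C$ is a circuit with $\ell\ge4$ inputs, a move is a string $u\in\{0,1\}^\ell$. The block
of $y_1$ is $u$, the block of $t'$ is $0\,b\,\bar b^{\,\ell-2}$ with $b=C(u)$, and the blocks of the other $y_i$ are
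$(01)^{\ell/2}$.
\end{itemize}

\begin{definition}
A {\sl scheme\/} is a polynomial-time algorithm that receives the digits of the rounds played so far, and possibly an index
$z$. It returns the kind of the next round, its length in unary, and its circuit if it has one. The {\sl mass of the
scheme\/} assigns to a cell $Q$ of $\cD$ the probability that $(Q_n)$ passes through $Q$ when every move is chosen uniformly
at random.
\end{definition}

\begin{property}\label{pscheme}
The mass of a scheme is computable in time polynomial in $|Q|+|z|$.
\end{property}

\begin{proof}
The moves of the rounds completed by level $|Q|$ are recovered, and checked to be legal, by subtracting $(01)^{\ell/2}$ from
each block of $t$. We then have to count the moves of an unfinished round that are consistent with $Q$. In an idle round
this is immediate. In a free round each block ranges independently over an interval of integers, so the count is a product
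of lengths of intervals. In an unfinished $C$-round the digits of $t$ do not depend on the move, by (\ref{eqcarry}). The
count after $j$ levels is therefore $2^{\ell-j}$ if the prescribed digits are correct, and $0$ otherwise.
\end{proof}

Let $\nu$ be a rounded polynomial-time mass on $\cD'$, and consider a $C$-round that starts from the cell $P$. For a bit $b$
and a string $v$ with $2\le|v|\le\ell$, let $\nu_b(v)$ be the value of $\nu$ on the descendant of $P$ whose next $|v|$
digits follow $0\,b\,\bar b\,\bar b\cdots$ in $t'$, follow $v$ in $y_1$, and follow $0101\cdots$ in the other coordinates.
The move $u$ thus leads to a cell of mass $\nu_{C(u)}(u)$. Let $a_b=\sum_{|v|=2}\nu_b(v)$ be the mass placed on the value
$b$. Then
\begin{equation}\label{eqab}
a_0+a_1\le\nu(P),\qquad \sum_{|u|=\ell}\nu_b(u)\le a_b.
\end{equation}
Since $\nu_b(v)\ge\nu_b(v0)+\nu_b(v1)$, we can choose the first two digits, and then each further digit, so as to minimize
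$\nu_0$ or $\nu_0+\nu_1$. This finds in polynomial time strings $u^\circ$ and $u^*$ of length $\ell$ with
\begin{equation}\label{eqgreedy}
\nu_0(u^\circ)\le2^{-\ell}a_0,\qquad \nu_0(u^*)+\nu_1(u^*)\le2^{-\ell}\nu(P).
\end{equation}

\begin{theorem}\label{thuniform}
Let $0<s\le m$. If $\cD'$ $s$-simulates $\cD$ uniformly, then $\prBPP=\prP$.
\end{theorem}

\begin{proof}
Let $z$ encode a circuit $C$ with an even number $\ell\ge4$ of inputs and an integer $N\ge1$, padded so that
$k=|z|\ge3mN\ell$. Consider the scheme that plays $N$ $C$-rounds and then idle rounds of length $2$ forever. Let $\mu_z$ be
$2^{-k}$ times its mass. For strings $z$ not of this form let $\mu_z=0$. The $s$-gales $d_z$ of these masses form a
polynomial-time family, by Property \ref{pscheme}. By hypothesis there are $s$-supergales $d'_z$ on $\cD'$, with rounded
masses $\nu_z$, such that $S^1[d_z]\subseteq S^1[d'_z]$ and $\|\nu_z\|\le c_02^{-k}$ for a constant $c_0$.

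Fix $N>2^{s+1}c_0$. Given $C$, form $z$ and write $\nu=\nu_z$.

\begin{claim}\label{clcover}
If $P$ is the cell of $\cD'$ reached after any $i\le N$ legal moves, then $\nu(P)\ge2^{-s-k-i\ell}$.
\end{claim}

\begin{proofof}{Claim \ref{clcover}}
It is enough to treat $i=N$, since the other cases follow by summing over the $2^{(N-i)\ell}$ continuations. Let $x$ be the
point of the play and let $n=\lceil(k+N\ell)/s\rceil$, so that $n\ge N\ell+2$. Then $\mu_z(Q_n)=2^{-k-N\ell}\ge2^{-sn}$.
Hence $Q_n\subseteq S^1[d_z]$, and $Q_n$ is covered by cells that are rich for $d'_z$.

These rich cells have level greater than $N\ell$, because $\|\nu\|\le N2^{-3mN\ell}<2^{-sN\ell}$. The idle rounds place $x$
one third of the way across $P$ in every coordinate, and the side of $Q_n$ is at most a quarter of the side of $P$. So $Q_n$
lies in the interior of $P$. The maximal rich cells $R$ that meet $Q_n$ are therefore pairwise incomparable descendants of
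$P$. Their volumes add up to at least $2^{-mn}$. Using $s\le m$ we get
\[\nu(P)\ge\sum_R2^{-s|R|}\ge\Bigl(\sum_R2^{-m|R|}\Bigr)^{s/m}\ge2^{-sn}\ge2^{-s-k-N\ell}.\]
\end{proofof}

Our algorithm plays the $N$ rounds. In each round it computes the string $u^\circ$ of (\ref{eqgreedy}). If $C(u^\circ)=1$ it
accepts, and otherwise it makes the move $u^\circ$. After $N$ moves it rejects. The algorithm runs in polynomial time and
rejects every circuit that accepts no input.

Suppose that $C$ accepts at least half of its inputs and is rejected. Let $r_i=2^{k+i\ell}\nu(P_{i\ell})$, so that $r_0\le
c_0$. In the round that starts from $P_{i\ell}$, apply Claim \ref{clcover} to each move $u$ with $C(u)=1$. By (\ref{eqab})
this gives $a_1\ge2^{\ell-1}2^{-s-k-(i+1)\ell}$. Then (\ref{eqab}) and (\ref{eqgreedy}) give
\[r_{i+1}\le2^{k+i\ell}a_0\le r_i-2^{-s-1}.\]
So $r_N\le c_0-N2^{-s-1}<0$, which is impossible. Any circuit can be padded with unused inputs to make $\ell$ even and at
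least $4$, so (C2) completes the proof.
\end{proof}

Without uniformity, the gambler on $\cD'$ need not keep up with the dyadic one. It only has to be unbounded, however slowly.
We deal with this by letting the dyadic gambler raise its own capital only after it has verified that its opponent has
fallen behind.

\begin{theorem}\label{thplain}
Let $0<s<m$. If $\cD'$ $s$-simulates $\cD$ in polynomial time, then $\BPE=\E$.
\end{theorem}

\begin{proof}
Let $L$ be a unary language in $\BPP$, and let $\beta_i=1$ if $1^i\in L$ and $\beta_i=0$ otherwise. In time polynomial in
$i$ we can construct a circuit $C_i$, with an even number $\ell_i\ge4$ of inputs, that outputs $\beta_i$ on at least two
thirds of them. We show that $L\in\mathrm{P}$, which suffices by (C3). Let $(\varphi_e)$ be as in Theorem \ref{thpoint}.

Our scheme begins with free rounds of length $2$, until a move is made that does not consist of zeros only. Let $e$ be the
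number of these rounds. They form stage $0$. At the end of any round, at level $n$, let $\pi$ be the probability of the
moves made so far, and call $\gamma=2^{sn}\pi$ the {\sl capital}. Let $P^i$, $\pi_i$ and $\gamma_i$ be the cell of $\cD'$,
the probability and the capital at the end of stage $i$.

At the start of stage $i\ge1$, let $k_i$ be the largest $k\in\{1,\ldots,i\}$ such that, for some $j<i$, the computation of
$\varphi_e(P^j)$ halts within $i$ steps with a value at most $2^{-k}\pi_j$. Let $k_i=0$ if there is no such $k$. Stage $i$
consists of
\begin{enumerate}
\item the shortest free round after which $\gamma\le2^{-s\ell_i}$,
\item a $C_i$-round, and
\item the shortest idle round after which $\gamma\ge2^{k_i}$.
\end{enumerate}
A free round of length $\ell$ multiplies the capital by $2^{1-(m-s)\ell}$, and an idle round multiplies it by $2^{s\ell}$.
Since $0<s<m$, the rounds above exist and have length $O(e+i+\ell_i)$. So we have defined a scheme. The capital is less than
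$1$ before the idle round, and therefore
\begin{equation}\label{eqcap}
2^{k_i}\le\gamma_i\le2^{k_i+2s}.
\end{equation}

Let $d$ be the $s$-gale of this scheme. At the end of each round $d(Q_n)$ equals the capital. By hypothesis there is an
$s$-supergale $d'$ on $\cD'$, with rounded polynomial-time mass $\nu$, such that $\regSS[d]\subseteq\regSS[d']$. We define
one play and follow the {\sl ratio\/} $\nu(P_n)/\pi$ at the ends of its rounds. Write $r_i=\nu(P^i)/\pi_i$.

Stage $0$ is played so that $\varphi_e=\nu$. In each later free round we choose, level by level, an allowed child with the
least value of $\nu$. This does not increase the ratio, and neither does an idle round. In the $C_i$-round, starting from a
cell $P$, the {\sl guess\/} is $1$ if $a_1>a_0$ and $0$ otherwise. If the guess equals $\beta_i$, we make the move $u^*$,
which does not increase the ratio by (\ref{eqgreedy}). If the guess is wrong, then $a_{\beta_i}\le\nu(P)/2$. By
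(\ref{eqab}), one of the at least $\frac23\,2^{\ell_i}$ strings $u$ with $C_i(u)=\beta_i$ then has
$\nu_{\beta_i}(u)\le\frac34\,2^{-\ell_i}\nu(P)$. We make that move, which multiplies the ratio by at most $3/4$.

\begin{claim}\label{clbounded}
The supergale $d'$ does not succeed on the point $x$ of this play.
\end{claim}

\begin{proofof}{Claim \ref{clbounded}}
Because of the idle rounds, $t'$ and every $y_i$ have infinitely many digits of each value. So $(P_n)$ is the only chain of
$\cD'$ that converges to $x$.

The ratio never increases after stage $0$. If $k_i>0$, it follows that $r_{i-1}\le2^{-k_i}$. By (\ref{eqcap}), for every
$i\ge1$,
\[r_i\gamma_i\le r_{i-1}\gamma_i\le2^{2s}\max(1,r_0).\]
At the $j$-th level of the free round of stage $i$ we have $d'(P_n)\le2^{1-(m-s)j}r_{i-1}\gamma_{i-1}$. At the start of the
$C_i$-round we have $d'(P_n)\le r_02^{-s\ell_i}$, so $d'(P_n)\le r_0$ throughout that round. In the idle round $d'(P_n)\le
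r_{i-1}\gamma_i$. Hence $d'$ is bounded on $(P_n)$.
\end{proofof}

It follows that $d$ does not succeed on $x$ either, so $(k_i)$ is bounded by (\ref{eqcap}). If infinitely many guesses were
wrong, then $r_j$ would tend to $0$. Since $\varphi_e=\nu$ is total, $k_i$ would then tend to infinity. So only finitely
many guesses are wrong.

Store the play up to the end of the last stage with a wrong guess (or of stage $0$), together with the corresponding
finitely many $\beta_i$. From there on the play uses only least children, idle moves and the moves $u^*$. It can therefore
be computed up to stage $i$ in time polynomial in $i$, and the guess at that stage is $\beta_i$. Thus $L\in\mathrm{P}$.
\end{proof}

Putting together Property \ref{psum} and Theorems \ref{thup}, \ref{thpoint}, \ref{thuniform} and \ref{thplain}, we obtain
the following.

\begin{corollary}\label{corall}
Let $m\ge2$ and let $s\in(0,m]$ be rational.
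\begin{enumerate}
\item All grids $s$-simulate each other computably if and only if $s>m-1$.
\item All grids $s$-simulate each other uniformly if and only if $s>m-1$ and $\prBPP=\prP$.
\item The statement that all grids $s$-simulate each other in polynomial time is false for $s\le m-1$ and true for $s=m$.
For $m-1<s<m$ it follows from $\prBPP=\prP$, and it implies $\BPE=\E$ and $\BPP\ne\EXP$.
\end{enumerate}
\end{corollary}

\section{Dimension outside Euclidean space}

In this section we show that, under a standard cryptographic assumption, Theorem \ref{thdim} does not extend to all the
spaces of \cite{May18}. We use one of the product spaces $h^\omega$ considered there and in \cite{GreMil11}. Pseudorandom
generators are used in a similar way in \cite{BCGL92}, and by Nandakumar, Pulari, Akhil S and Sarma \cite{NPSS24} to
separate polynomial-time dimension from its Kolmogorov complexity analogue.

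\begin{example}\label{exblocks}
Let $X=\prod_{i\ge1}\{0,1\}^{i^2}$ and $N_i=\sum_{j\le i}j^2$. Two points that first differ in block $i$ are at distance
$2^{-N_{i-1}}$. A cell of level $n$ of $\cB$ fixes the first $n$ bits when each block is read from left to right. A cell of
level $n$ of $\cB'$ fixes the first $n$ bits when each block is read from right to left.
\end{example}

Both are binary trees of partitions, and they coincide at the levels $N_i$. Every set of positive diameter lies in a common
cell of the same diameter, so both are nice covers. A cell $U$ of level $n$ has diameter between $2^{-n}$ and
$2^{-n+O(n^{2/3})}$. The $s$-supergales are now the functions $\mu(U)/\mathrm{diam}(U)^s$, where $\mu$ is a mass.

\begin{theorem}
If there are one-way functions secure against polynomial-size circuits, then some point of the space in Example
\ref{exblocks} has polynomial-time dimension $0$ with respect to $\cB$ and $1$ with respect to $\cB'$.
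\end{theorem}

\begin{proof}
By \cite{HILL99} there are maps $G_i:\{0,1\}^i\to\{0,1\}^{i^2-i}$, computable uniformly in polynomial time, whose outputs on
random inputs are distinguished from random strings by polynomial-size circuits with advantage only $i^{-\omega(1)}$. Let $x$
have blocks $u_iG_i(u_i)$, where the $u_i\in\{0,1\}^i$ are independent and uniform. The distribution of $x$ is a
polynomial-time mass on $\cB$, and its value on the cell of level $n$ that contains $x$ is $2^{-O(n^{2/3})}$. So $x$ has
dimension $0$ with respect to $\cB$.

Let $\nu$ be a polynomial-time mass on $\cB'$, rounded as in Property \ref{pround} with $m=1$. Let $V_n=2^n\nu(P_n)$, where
$P_n\ni x$ has level $n$. Fix the blocks before block $i$. If the next $i^2-i$ bits were uniform, then by Ville's inequality
the probability that $V_n$ reaches $i^2V_{N_{i-1}}$ while they are read would be at most $i^{-2}$. This event is decided by a
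circuit of size polynomial in $i$, with the earlier blocks built in. The bits actually read are those of $G_i(u_i)$ in
reverse order. So for large $i$ the event has probability at most $2i^{-2}$, whatever the earlier blocks are. By the
Borel--Cantelli lemma it almost surely occurs finitely often. The remaining $i$ bits of the block multiply $V_n$ by at most
$2^i$. Hence almost surely $V_n\le2^{O(n^{2/3})}$, and the $s$-supergale of $\nu$ is bounded on $x$ for every $s<1$.

There are countably many such $\nu$, and the uniform mass succeeds everywhere for $s>1$. So almost surely $x$ has dimension
$1$ with respect to $\cB'$.
\end{proof}

\section{Further directions}

The main question left open is the exact strength of polynomial-time simulation for $m-1<s<m$, which Corollary \ref{corall}
places between $\prBPP=\prP$ and $\BPE=\E$. It would also be interesting to find the quantity that replaces $m-1$ for a
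general pair of computable nice covers. The proof of Property \ref{ptransfer} suggests that it is a dimension of the
boundaries of the cells.

\end{document}
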